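# Subdivision of Simplices Relative to Several Cutting Planes: Nearly Minimal Partitions in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\sigma(n,m)$ be the number of simplices needed, in the worst case, to partition an $n$-simplex cut by $m$ halfspaces. New vertices are allowed, and the simplices need not meet face to face. Nast determined $\sigma(n,1)$. Iterating his subdivision gives $\sigma(n,m)^{1/n}\le 2^m$, and pulling triangulations give $m+1$. We prove that, as $n\to\infty$ with $m$ fixed, or more generally with $m\le \ln n/(13\ln\ln n)$,
$$(1-o(1))\sqrt{m+1}\le \sigma(n,m)^{1/n}\le(1+o(1))\sqrt{4\pi m}.$$
The position of the cutting planes is arbitrary. The upper bound improves on pulling for $m\ge 11$. In the same range of $n$ and $m$, it carries over to the number of iterations of a finite branch and bound method for concave minimization.

**Key words:** Simplicial subdivisions, dissection, products of simplices, concave minimization, branch and bound

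## 1. Introduction

Consider the problem
$$\min f(x),\quad x\in P:=\{x\in S: h_j(x)\le 0,\ 1\le j\le m\},\tag{P}$$
where $S=[v^0,\dots,v^n]$ is an $n$-simplex in $\mathbb R^n$, the $h_j$ are affine, $\operatorname{int}P\ne\emptyset$, and $f:S\to\mathbb R$ is concave. On a simplex contained in $P$, the minimum of $f$ is found by inspecting the vertices. The finite simplicial methods of Ban (see [HoTu93]) and Nast [Na96] exploit this by subdividing until every remaining simplex is feasible. Their worst case therefore depends on how many simplices are needed to fill $P$.

As in [Na96], a *simplicial partition* of $P$ is a finite family of $n$-simplices with disjoint interiors and union $P$. Let $\sigma(n,m)$ be the least number such that every $P$ of the above form has a simplicial partition with at most $\sigma(n,m)$ members.

Nast ([Na96], Theorem 13) found the minimal cardinality for one cutting plane. His formula gives $\sigma(n,1)=M:=\binom{n}{\lfloor n/2\rfloor}$. Treating the planes one after another yields $\sigma(n,m)\le M^m$, and his algorithm stops within $(M^m-1)/(M-1)$ iterations ([Na96], Theorem 17). For $m\ge2$ and large $n$, the classical pulling triangulation ([CoHi79], [DeRaSa10]) does better, giving $\sigma(n,m)\le(m+1)^n$. We know of no published bound with a smaller growth rate for general $P$ and fixed $m$.

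More is known about products. Haiman [Ha91] and Orden and Santos [OrSa03] construct economical triangulations of product polytopes, and lower bounds for cubes and related products are given in [Sm00] and [SeSu09]. These constructions use the product structure. Moreover, the size of a minimal triangulation is not determined by the face lattice [BeBrDeRi00]. Thus a result for products of simplices does not automatically transfer even to polytopes of the same combinatorial type.

In this article we show that, for $n$ large compared with $m$, the growth rate has order $\sqrt m$. For all $n\ge2$ and $m\ge1$, with an absolute constant $C$,
$$\frac{(m+1)^{(n-1)/2}}{(n+1)^{m}}\le\sigma(n,m)\le(4\pi m)^{n/2}\exp\!\big(Cm^{10}n^{1-1/(m+2)}\ln^2 n\big).\tag{1}$$
The last factor is $e^{o(n)}$ when $m\le\ln n/(13\ln\ln n)$. The lower bound is the familiar volume argument; the new part is the upper bound. When $m$ is comparable with $n$, (1) does not improve on pulling.

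The article is organized as follows. Section 2 shows how a cone containing a slightly deformed product of simplices can be split into few pieces, and how such a product can be triangulated economically. In Section 3 we find suitable deformed products in an arbitrary cone and prove (1). Section 4 applies the result to Problem (P). Two computations are deferred to the Appendix.

## 2. Subdivision of Cones Relative to a Deformed Product

Put $N:=n+m+1$. Introduce barycentric coordinates $x_0,\dots,x_n$ and slack variables $x_{n+1},\dots,x_{n+m}$, and write the equations
$$\sum_{i=0}^n h_j(v^i)x_i+x_{n+j}=0,\qquad 1\le j\le m,$$
as $Ax=0$. Let $a_i\in\mathbb R^m$ be the columns of $A$. The cone
$$K:=\{x\in\mathbb R^N_+:Ax=0\}$$
has dimension $n+1$ and is linearly isomorphic to the cone over $P$. Its faces are the sets $K_J:=\{x\in K:\operatorname{supp}x\subseteq J\}$.

A *partition* of a cone is a finite family of polyhedral cones of the same dimension which have disjoint relative interiors and whose union is the given cone. Simplicial partitions of $P$ correspond to partitions of $K$ into simplicial cones. We write $F\oplus F'$ for the sum of two cones whose linear hulls meet only in $0$. Simplicial partitions of $F$ and $F'$ give, by taking all pairwise sums, one of $F\oplus F'$.

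The cone over any $n$-polytope with at most $n+m+1$ facets has the form $K$: choose $n+1$ linearly independent facet functionals as coordinates. Hence $\sigma(n,m)$ is also the worst case over all these polytopes.

Let $V(J)$ be the number of extreme rays of $K_J$. An extreme ray is determined by its support, which has at most $m+1$ elements. Thus
$$V(J)\le N^{m+1}.\tag{2}$$

**DEFINITION 1.** Let $G_1,\dots,G_k$ be disjoint nonempty index sets, called *groups*, with union $B$. Let $E\in\{0,1\}^{k\times B}$ be their incidence matrix. Let $0\le\alpha\le\frac13$, and let $\Delta\in\mathbb R^{k\times B}$ have entries in $[0,\alpha/k]$. Then
$$Q:=\{\xi\in\mathbb R^B_+:(E+\Delta)\xi=\mathbf 1\}$$
is called an *$\alpha$-deformed product*. We say that $K_J$ *contains* $Q$ if $B\subseteq J$ and $Q\subseteq K_J$ holds after multiplying each coordinate by a suitable positive constant and filling up with zeros.

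For $\Delta=0$, $Q$ is a product of $k$ simplices. A *transversal* is a set $\omega\subseteq B$ with exactly one element in each group.

**LEMMA 2.** *$Q$ is a polytope of dimension $|B|-k$. It has exactly one vertex $q^\omega$ for each transversal $\omega$, and no other vertices. The support of $q^\omega$ is $\omega$, and its nonzero coordinates lie in $[1-\alpha,1]$. After deletion of the vanishing coordinates, every nonempty face of $Q$ is an $\alpha$-deformed product whose $k$ groups are subsets of $G_1,\dots,G_k$.*

*Proof.* If $\xi\in Q$, then $E\xi\le\mathbf 1$. Hence $\sum_i\xi_i\le k$ and $\Delta\xi\le\alpha\mathbf 1$, so that
$$(1-\alpha)\mathbf 1\le E\xi\le\mathbf 1.$$
In particular, $\operatorname{supp}\xi$ meets every group. This proves the statement on faces. A vertex has at most $k$ nonzero coordinates, so its support is a transversal and these coordinates lie in $[1-\alpha,1]$.

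Conversely, the columns of a transversal $\omega$ form a matrix $I+\Delta_\omega$, where the row sums of $\Delta_\omega$ are at most $\alpha$. By the Neumann series, this matrix is invertible and $\|(I+\Delta_\omega)^{-1}\mathbf 1-\mathbf 1\|_\infty\le\alpha/(1-\alpha)<1$. So $\omega$ supports exactly one vertex. Finally, $E+\Delta$ has rank $k$ and the barycenter of the vertices is strictly positive, which gives the dimension. □

The following subdivision step is a coherent subdivision in the sense of [WaWe69] and [BiSt92]. What matters for us is that it has few pieces, and that each piece uses up an entire group.

**PROPOSITION 3.** *Suppose that $K_J$ contains the $\alpha$-deformed product $Q$. Then $K_J$ has a partition into at most $\binom{|B|}{k-1}$ cones $F\oplus K_{J'}$, where $F$ is the cone over a nonempty face of $Q$, and $J'\subseteq J$ is disjoint from at least one group.*

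*Proof.* Rescale the columns of $A$ so that $Q\subseteq K_J$. The cone over $Q$ is $\hat Q=\{y\in\mathbb R^B_+:A'y=0\}$, where $A'$ is obtained by subtracting the last row of $E+\Delta$ from the other $k-1$ rows. It has rank $k-1$. For $x\in K_J$ consider the linear program
$$\max\{c^Ty: A'y=0,\ 0\le y\le x_B\}.\tag{3}$$
A basis $\mathcal B\subseteq B$ of $A'$ has reduced costs $\bar c^T=c^T-c_{\mathcal B}^T(A'_{\mathcal B})^{-1}A'$. Choose $c>0$ such that $\bar c_i\neq0$ for every basis $\mathcal B$ and every $i\in B\setminus\mathcal B$. This excludes only finitely many hyperplanes. Put $U=U(\mathcal B):=\{i:\bar c_i>0\}$.

Program (3) is feasible and bounded, so it has an optimal basis. That is, for some $\mathcal B$ there is a feasible $y$ with
$$y_i=x_i\quad(i\in U),\qquad y_i=0\quad(i\notin \mathcal B\cup U).\tag{4}$$
Conversely, a feasible $y$ satisfying (4) for some basis is the unique optimal solution. Indeed, $c^Ty=\bar c^Ty$ on $\ker A'$, and $y_{\mathcal B}$ is determined by the other coordinates. Denote this solution by $y(x)$.

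Let $F_{\mathcal B}$ be the face of $\hat Q$ consisting of the points supported in $\mathcal B\cup U$, and put
$$\Pi_{\mathcal B}:=F_{\mathcal B}+K_{J\setminus U}.$$
The sum is direct, because a vector in $\ker A'$ supported in $\mathcal B$ is zero. By (4), the cones $\Pi_{\mathcal B}$ cover $K_J$. If $x=y+z$ is the decomposition of a point of $\Pi_{\mathcal B}$, then $y$ is feasible for (3) and satisfies (4), so $y=y(x)$.

Keep only the cones $\Pi_{\mathcal B}$ of full dimension in $K_J$, without repetitions. Being closed, they still cover $K_J$. Suppose that $x$ lies in the relative interior of two of them. Then $y(x)$ lies in the relative interior of both first summands. These are faces of $\hat Q$, so they coincide. The same argument applied to $x-y(x)$ shows that the second summands coincide. We therefore have a partition.

For one of its members, choose $z\in K_{J\setminus U}$ of maximal support $J'$. Then $K_{J'}=K_{J\setminus U}$ and $y(z)=0$. If $J'$ met every group, a small positive multiple of some $q^\omega$ would be feasible for (3) at $x=z$, with positive value. Hence $J'$ misses a group. Since $Q\subseteq K_J$, it follows that $K_{J'}$ is a proper face of $K_J$, and so $F_{\mathcal B}\ne\{0\}$. □

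A nonzero point on an extreme ray of $K_J$ is a $0$-deformed product with $k\le m+1$ groups of one element each. In this case Proposition 3 is the usual *pulling step*. It produces at most $m+1$ pieces, lowers the dimension of the face by one, and produces a single piece when $K_J$ is a ray. We recover the classical bound.

**COROLLARY 4.** $\sigma(n,m)\le(m+1)^n$.

To gain from larger groups, we triangulate $Q$ by a random lifting.

**LEMMA 5.** *Let $\mathcal V\subset\mathbb R^d$, $d\ge1$, be finite and affinely spanning. For $\theta\in\mathbb R^d$, let $\Sigma(\theta)$ be the covariance matrix of the distribution on $\mathcal V$ with weights proportional to $\exp(\theta^Tv)$. Then $\operatorname{conv}\mathcal V$ has a triangulation with at most*
$$\sqrt{d!}\int_{\mathbb R^d}\sqrt{\det\Sigma(\theta)}\,d\theta$$
*simplices.*

The proof is given in Appendix A.1.

**PROPOSITION 6.** *Let $Q$ be an $\alpha$-deformed product of dimension $d$ with $k$ groups of size at most $g$, where $g\ge2$. Then $Q$ has a triangulation with at most*
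$$g^{2k}\left(\frac{\sqrt{2\pi k}\;g^{k\alpha/2}}{1-\alpha}\right)^{d}$$
*simplices.*

*Proof.* We may assume $d\ge1$. Apply Lemma 5 to the vertex set of $Q$. The measure $\sqrt{\det\Sigma(\theta)}\,d\theta$ does not depend on the affine coordinates chosen on the affine hull of $Q$. We split the integral over the normal cones of the at most $g^k$ vertices.

Fix a transversal $\omega_0$, and use $(\xi_i)_{i\in B\setminus\omega_0}$ as coordinates. The vertex $q^{\omega_0}$ becomes the origin, and near it $Q$ coincides with the nonnegative orthant. Its normal cone is therefore $\{\theta\le0\}$. Put $\beta:=1-\alpha$, set $\theta_i:=0$ for $i\in\omega_0$, and define
$$Z_\nu(\theta):=\sum_{i\in G_\nu}e^{\theta_i}\ge1,\qquad p_i(\theta):=\frac{e^{\theta_i}}{Z_\nu(\theta)}\quad(i\in G_\nu).$$

Let $\theta\le0$. By Lemma 2, every transversal $\omega$ satisfies
$$\sum_{i\in\omega}\theta_i\le\theta^Tq^\omega\le\beta\sum_{i\in\omega}\theta_i .$$
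Hölder's inequality gives $Z_\nu(\beta\theta)\le g^\alpha Z_\nu(\theta)^\beta\le g^\alpha Z_\nu(\theta)$. Hence the probability of $q^\omega$ is at most
$$\frac{\prod_{i\in\omega}e^{\beta\theta_i}}{\prod_\nu Z_\nu(\theta)}\le g^{k\alpha}\prod_{i\in\omega}p_i(\beta\theta).$$
Since $q^\omega_i\le1$, with $q_i^\omega=0$ for $i\notin\omega$, summation over the transversals containing $i$ gives $\Sigma_{ii}(\theta)\le g^{k\alpha}p_i(\beta\theta)$. Also $p_i(\beta\theta)\ge1/g$ for $i\in\omega_0$. Hadamard's inequality now yields
$$\sqrt{\det\Sigma(\theta)}\le g^{k\alpha d/2}\prod_{i\in B\setminus\omega_0}p_i(\beta\theta)^{1/2}\le g^{k\alpha d/2+k/2}\prod_{i\in B}p_i(\beta\theta)^{1/2}.$$

The integral of the last product over all of $\mathbb R^d$ factors over the groups. With $d_\nu:=|G_\nu|-1$, it equals $\beta^{-d}\prod_\nu I_\nu$, where, by Appendix A.2,
$$I_\nu:=\int_{\mathbb R^{d_\nu}}\prod_{i\in G_\nu}p_i(\theta)^{1/2}\,d\theta\le\left(\frac{g\,(2\pi)^{d_\nu}}{d_\nu!}\right)^{1/2}.\tag{5}$$
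Since $d!/\prod_\nu d_\nu!\le k^d$, we have $\sqrt{d!}\prod_\nu I_\nu\le g^{k/2}(2\pi k)^{d/2}$. Summing over $\omega_0$ proves the assertion. □

## 3. Subdivisions with Nearly Minimal Cardinality

Proposition 3 is cheap when the groups are large, because the dimension removed is then large compared with the logarithm of the number of pieces. A given cone need not contain a deformed product all of whose groups are large. We show that small groups can be confined to indices whose removal destroys a definite fraction of the extreme rays.

Let $c_0:=2\cdot10^5$. Fix an integer $g\ge c_0m^9$, and put
$$D:=4m^2g^{m+1},\qquad \alpha:=\frac{c_0m^9}{3g}\le\frac13.\tag{6}$$
An index $i\in J$ is called *frequent* for $K_J$ if $x_i$ is positive on more than $V(J)/D$ extreme rays of $K_J$. Otherwise it is called *rare*.

We shall use the polynomial form, due to Ivanov and Naszódi, of the quantitative Steinitz theorem of [BaKaPa82].

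**LEMMA 7** ([IvNa24], Theorem 1). *If the convex hull of a set in $\mathbb R^r$ contains the Euclidean unit ball, then the convex hull of some at most $2r$ of its points contains the concentric ball of radius $1/(6r^2)$.*

The next lemma supplies coordinates in which no rare column carries much weight. It is similar in spirit to Forster's normalization [Fo02], and the numbers $s_i$ in its proof are the sensitivities of [LaSc10].

**LEMMA 8.** *Let $K_J\ne\{0\}$ and $a_i\ne0$ for all $i\in J$. There are a nonempty set $J_+\subseteq J$, a linear isomorphism $a_i\mapsto b_i$ from $\operatorname{span}\{a_i:i\in J_+\}$ onto some $\mathbb R^r$ with $r\le m$, and weights $w_i>0$ with the following properties, where $u_i:=b_i/\|b_i\|_2$ and $i$ ranges over $J_+$:*

*(a) $\sum_i w_i\le m$, and $w_i\le m^{3/2}/D$ for every rare $i$;*

*(b) $\sum_i w_i\max\{u_i^Tt,0\}\ge 1/(2\sqrt m)$ for every unit vector $t\in\mathbb R^r$.*

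*Proof.* Let $X:=\{x\in K_J:\sum_i x_i=1\}$. For $x\in X$ and $z\in\mathbb R^m$ put
$$\|z\|_x:=\sum_{i\in J}x_i|a_i^Tz|,\qquad s_i(x):=\sup\{x_i|a_i^Tz|:\|z\|_x\le1\}.$$
The function $\|\cdot\|_x$ is a norm on $Y:=\operatorname{span}\{a_i:x_i>0\}$, and the supremum may be taken over $z\in Y$. Let $r:=\dim Y$, and choose $z_1,\dots,z_r$ in the unit ball of this norm so that their determinant has maximal absolute value (an Auerbach basis). Then $\|z_l\|_x=1$ and, by Cramer's rule,
$$\Big\|\sum_l t_lz_l\Big\|_x\ge\|t\|_\infty\qquad(t\in\mathbb R^r).\tag{7}$$
With $b_i:=(a_i^Tz_l)_{l=1}^r$, we obtain
$$x_i\|b_i\|_\infty\le s_i(x)\le x_i\|b_i\|_1,\qquad\sum_ix_i\|b_i\|_1=r\le m.\tag{8}$$

Let $R(x)$ be the set of rare indices with $s_i(x)>m/D$. By (8), $|R(x)|<D$. The indices in $R(x)$ therefore occur in the supports of fewer than $V(J)$ extreme rays. Consequently,
$$\Psi(x):=\{y\in X:y_i=0\text{ for all }i\in R(x)\}$$
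is a nonempty, compact, convex set.

The inequality $s_i(x)>m/D$ means that $x_i|a_i^Tz|>(m/D)\|z\|_x$ for some $z$. This is an open condition on $x$, so $\Psi$ has a closed graph. By Kakutani's theorem [Ka41], there is an $x\in X$ with $x\in\Psi(x)$. Any $i\in R(x)$ would then satisfy $x_i=0$, and hence $s_i(x)=0$. Thus $R(x)=\emptyset$.

For this $x$, put $J_+:=\operatorname{supp}x$ and $w_i:=x_i\|b_i\|_2$. The map $a\mapsto(a^Tz_l)_l$ is an isomorphism of $Y$ onto $\mathbb R^r$. Assertion (a) follows from (8) and $\|b_i\|_2\le\sqrt m\,\|b_i\|_\infty$. By (7), $\sum_i w_i|u_i^Tt|\ge1/\sqrt m$ for every unit vector $t$. Since $Ax=0$, we also have $\sum_i w_iu_i=0$, and (b) follows. □

The following proposition may be viewed as a metric relative of the depth version of Carathéodory's theorem in [FaHu17]. That theorem controls the signs of the dependences among transversals. For Proposition 6 we need to control their coefficients as well.

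**PROPOSITION 9.** *Let $K_J\ne\{0\}$ and $a_i\ne0$ for all $i\in J$. With the parameters (6), $K_J$ contains an $\alpha$-deformed product with $k\le2m$ groups, each of which consists either of $g$ indices or of a single frequent index.*

*Proof.* Take the data of Lemma 8 and put $\varepsilon:=3/g$. A maximal $\varepsilon$-separated subset of the unit sphere of $\mathbb R^r$ has at most $(1+2/\varepsilon)^r\le g^m$ points. Assign each rare $i\in J_+$ to one of these points within distance $\varepsilon$ of $u_i$. Discard the indices assigned to points which receive fewer than $g$ indices. By Lemma 8(a), the total discarded weight is at most
$$g^{m+1}m^{3/2}/D=1/(4\sqrt m).$$
By (a) and (b), for each unit vector $t$ some remaining index, rare or frequent, satisfies $u_i^Tt\ge1/(4m^{3/2})$.

By a *center* we mean either a point which received at least $g$ indices, or a vector $u_i$ with $i\in J_+$ frequent. Since $\varepsilon\le1/(8m^{3/2})$, the convex hull of the centers contains the ball of radius $1/(8m^{3/2})$ about $0$. By Lemma 7, there are $k\le2m$ distinct centers $\bar u_1,\dots,\bar u_k$ whose convex hull contains the ball about $0$ of radius
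$$\rho:=1/(48m^{7/2}).$$
Let $G_\nu$ consist of $g$ indices assigned to $\bar u_\nu$ or, for a center of the second kind, of its frequent index. These groups are disjoint, and $\|u_i-\bar u_\nu\|_2\le\varepsilon$ for $i\in G_\nu$.

The point $-(\rho/k)\sum_\nu\bar u_\nu$ lies in the ball of radius $\rho$, so it is a convex combination of the $\bar u_\nu$. This gives numbers $y_\nu$ with
$$\sum_\nu y_\nu\bar u_\nu=0,\qquad\rho/k\le y_\nu\le2.$$
For $i\in G_\nu$, the point $(\rho/\varepsilon)(u_i-\bar u_\nu)$ lies in the same ball. Hence
$$u_i=\bar u_\nu+\sum_{\kappa=1}^k\delta_{\kappa i}\bar u_\kappa,\qquad0\le\delta_{\kappa i}\le\varepsilon/\rho.$$
Define $\Delta_{\kappa i}:=y_\nu\delta_{\kappa i}/y_\kappa$ for $i\in G_\nu$. Then
$$0\le k\Delta_{\kappa i}\le2k^2\varepsilon/\rho^2\le55296\,m^9/g\le\alpha,$$
so $\Delta$ defines an $\alpha$-deformed product $Q$.

For $\xi\in Q$, put $\tilde x_i:=y_\nu\xi_i/\|b_i\|_2$ when $i\in G_\nu$. We find
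$$\sum_{i\in B}\tilde x_ib_i=\sum_\nu y_\nu\sum_{i\in G_\nu}\xi_iu_i=\sum_\kappa y_\kappa\big((E+\Delta)\xi\big)_\kappa\bar u_\kappa=\sum_\kappa y_\kappa\bar u_\kappa=0.$$
Therefore $\sum_{i\in B}\tilde x_ia_i=0$, and $K_J$ contains $Q$. □

For the lower bound we use the standard combination of volume and Hadamard's inequality (cf. [Sm00], [OrSa03]).

**PROPOSITION 10.** *For all $n,m\ge1$, there is a polytope $P$ as in (P) such that every cover of $P$ by $n$-simplices contained in $P$ has at least $(m+1)^{(n-1)/2}(n+1)^{-m}$ members.*

*Proof.* Let $k:=m+1$. There are at most $(n+1)^m$ ways to write $n=n_1+\dots+n_k$ with integers $n_\nu\ge0$. For one of them,
$$n!/\textstyle\prod_\nu n_\nu!\ge k^n(n+1)^{-m}.$$
Split the coordinates of $\mathbb R^n$ into blocks of sizes $n_\nu$. Let $\Pi$ be the set of $x\ge0$ whose sum over each block is at most $1$. It has at most $n+m+1$ facets and volume $1/\prod_\nu n_\nu!$.

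The absolute value of a determinant is convex in each column. Hence some simplex of largest volume in $\Pi$ is spanned by vertices $x^0,\dots,x^n$ of $\Pi$. In the matrix with columns $(1,x^j)$, subtract the rows of the first block from the row of ones. Each column becomes a $0/1$ vector with at most $k$ ones. The volume of the simplex is thus at most $k^{(n+1)/2}/n!$, and comparison of volumes gives the bound for $\Pi$. Covers are preserved on passing to the cone over $\Pi$, and hence to a polytope of the form in (P). □

We can now prove the main result.

**THEOREM 11.** *There is an absolute constant $C$ such that, for all $n\ge2$ and $m\ge1$,*
$$\frac{(m+1)^{(n-1)/2}}{(n+1)^m}\le\sigma(n,m)\le\Phi(n,m),$$
*where*
$$\Phi(n,m):=\min\Big\{(m+1)^n,\ (4\pi m)^{n/2}\exp\!\big(Cm^{10}n^{1-1/(m+2)}\ln^2n\big)\Big\}.$$
*In particular, as $n\to\infty$, uniformly for $1\le m\le\ln n/(13\ln\ln n)$,*
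$$(1-o(1))\sqrt{m+1}\le\sigma(n,m)^{1/n}\le(1+o(1))\sqrt{4\pi m}.$$

*Proof.* The lower bound is Proposition 10, and the first term of the minimum is Corollary 4. For the second term, put
$$g:=\lfloor n^{1/(m+2)}\rfloor.$$
If $g<c_0m^9$, then $n^{1/(m+2)}\le c_0m^9$, and so $n\ln(m+1)\le c_0m^{10}n^{1-1/(m+2)}$. For sufficiently large $C$, the second term then exceeds the first and there is nothing to prove. Assume $g\ge c_0m^9$, and use the parameters (6).

Let $J_0:=\{i:a_i\ne0\}$. Then $K$ is the direct sum of $K_{J_0}$ and the simplicial cone spanned by the unit vectors $e_i$, $i\notin J_0$. We build a tree with root $J_0$. A node $J$ is a leaf if $K_J=\{0\}$. Otherwise we apply Propositions 9 and 3, and give $J$ one child $J'$ for each piece $F\oplus K_{J'}$. The number of children is at most
$$\binom{|B|}{k-1}\le(2mg)^{2m}\le g^{4m}.$$

Each child misses a group. If this group has $g$ elements, then $|J'|\le|J|-g$. If it is a frequent index, then $V(J')\le(1-1/D)V(J)$. Neither $|J|$ nor $V(J)$ increases along a path, and $V(J)\ge1$ at every node which is not a leaf. By (2), every path therefore has at most
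$$L:=N/g+(m+1)D\ln N+1$$
edges. The tree has at most $g^{4mL}$ leaves.

A path from the root to a leaf determines a cone $F_1\oplus\dots\oplus F_\ell$ with $\ell\le L$, and these cones partition $K_{J_0}$. By Lemma 2, each $F_j$ is the cone over an $\alpha$-deformed product with at most $2m$ groups of size at most $g$. The dimensions $d_j$ of these products satisfy $\sum_j d_j\le n$. By Proposition 6, $F_j$ has a simplicial partition with at most $g^{4m}\Lambda^{d_j}$ members, where
$$\Lambda:=\sqrt{4\pi m}\;g^{m\alpha}/(1-\alpha).$$
Taking sums of these partitions, we obtain
$$\sigma(n,m)\le g^{8mL}\Lambda^n.\tag{9}$$

It remains to estimate the right side. We have $m\ln g\le\ln n$, $N\le3n$ and $D\le4m^2n/g$. Hence, with absolute implied constants,
$$8mL\ln g=O\big(m^3(n/g)\ln^2n\big)$$
and
$$n\ln\big(\Lambda/\sqrt{4\pi m}\big)\le n\alpha(\ln n+2)=O\big(m^9(n/g)\ln n\big).$$
Since $g\ge\frac12n^{1/(m+2)}$, the upper bound follows.

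Finally, if $m\le\ln n/(13\ln\ln n)$, then $n^{1/(m+2)}\ge(\ln n)^{13-o(1)}$, whereas $m^{10}\ln^2n\le\ln^{12}n$ for large $n$. The exponential factor is thus $e^{o(n)}$. So is the factor $\sqrt{m+1}\,(n+1)^m$ lost in the lower bound. □

**REMARKS:**

(a) In the stated range, the two growth rates differ by a factor less than $\sqrt{4\pi}+o(1)$, where $\sqrt{4\pi}\approx3.54$. The rate $\sqrt{4\pi m}$ is smaller than $m+1$ exactly for $m\ge11$.

(b) The partitions constructed here may use points which are not vertices of $P$, and they need not be face to face. This is the class of partitions over which minimality is asserted in [Na96], Theorem 13. We do not know whether the upper bound holds for triangulations without new vertices.

(c) The restriction on $m$ comes from the net with up to $g^m$ points in Proposition 9. We do not know whether $\sigma(n,m)\le(C'm)^{n/2}$ holds with an absolute constant $C'$ for all $n$ and $m$.

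## 4. Application to Concave Minimization

### 4.1. Basic Operations

A nonzero point $x\in K$ represents the feasible point
$$\varphi(x):=\sum_{i=0}^nx_iv^i\Big/\sum_{i=0}^nx_i.$$
A *node* is a pair $(W,J)$, where $W\subset K$ is a linearly independent set and $\operatorname{cone}W\oplus K_J$ has dimension $n+1$. Its *region* is the image under $\varphi$ of the nonzero points of this cone.

As lower bound $\mu(W,J)$ we take the smaller of the numbers
$$\min_{w\in W}f(\varphi(w)),\qquad\min\Big\{\sum_{i=0}^nx_if(v^i):x\in K_J,\ \sum_{i=0}^nx_i=1\Big\},$$
where an empty minimum is $\infty$. The second is the usual linear programming bound. By concavity, $f\ge\mu(W,J)$ on the region of the node.

To *branch* at a node with $K_J\ne\{0\}$, partition $K_J$ into cones $\operatorname{cone}W'\oplus K_{J'}$ with $W'$ linearly independent, and create the nodes $(W\cup W',J')$. If $\Phi(n,m)=(m+1)^n$, use a pulling step. Otherwise use Propositions 9 and 3 with $g=\lfloor n^{1/(m+2)}\rfloor$, and triangulate each summand $F$ according to Proposition 6.

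### 4.2. The Algorithm

**Iteration 0:** Put $W_0:=\{e_i:a_i=0\}$, $J_0:=\{i:a_i\ne0\}$, $\mathcal L:=\{(W_0,J_0)\}$ and $\gamma:=\min_{w\in W_0}f(\varphi(w))$. Record a point attaining $\gamma$, if $W_0\neq\emptyset$.

**General iteration:**

1. Delete from $\mathcal L$ all nodes with $\mu(W,J)\ge\gamma$. If $\mathcal L=\emptyset$, stop and return the recorded point.
2. Select a node of $\mathcal L$, for instance one with smallest lower bound, and replace it by the nodes obtained by branching.
3. Evaluate $f$ at the new points $\varphi(w)$. Update $\gamma$ and the recorded point.

### 4.3. Convergence

**THEOREM 12.** *Let $n\ge2$ and $m\ge1$. The algorithm returns an exact global solution of (P) after at most $(n+1)\Phi(n,m)$ branchings, and it generates at most $(n+2)\Phi(n,m)$ nodes. For $n\to\infty$ and $m\le\ln n/(13\ln\ln n)$, both numbers are at most $(4\pi m)^{n/2}e^{o(n)}$.*

*Proof.* A node with $K_J=\{0\}$ satisfies $\mu(W,J)\ge\gamma$ and is deleted in Step 1. Hence branching is always defined. Without other deletions, the leaves of the search tree would be the members of a partition constructed as in Corollary 4 or Theorem 11. There are at most $\Phi(n,m)$ of these. Each branching enlarges $W$, so the tree has depth at most $n+1$. This gives both bounds.

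The regions of the current and the deleted nodes always cover $P$, and $f\ge\gamma$ on every deleted region. At termination, therefore, $\gamma=\min_Pf$. □

The growth rate cannot be lowered by more than a constant factor within the classical simplicial scheme. That scheme starts from an $n$-simplex containing $P$ and repeatedly replaces a simplex $T$ by finitely many $n$-simplices covering $T\cap\operatorname{int}P$. It deletes $T$ only if $\operatorname{int}T$ misses $P$, or if a lower bound for $T$ reaches the best known feasible value. The lower bounds used in [Na96] are the least value $\mu_1(T)$ of $f$ at the vertices of $T$, and the minimum $\mu_2(T)\geq\mu_1(T)$ over $T\cap P$ of the affine function interpolating $f$ at these vertices.

**PROPOSITION 13.** *For all $n,m\ge1$, there is an instance of (P) on which every terminating method of this kind, using $\mu_1$ or $\mu_2$, generates at least $(m+1)^{(n-1)/2}(n+1)^{-m}$ simplices.*

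*Proof.* Take $P$ from Proposition 10 and the concave function $f(x):=-\operatorname{dist}(x,P)$. Every feasible value is $0$. If $\operatorname{int}T$ meets $P$ and $T$ has a vertex outside $P$, then $\mu_1(T)\le\mu_2(T)<0$, so $T$ cannot be deleted. At termination, the deleted simplices contained in $P$ therefore cover a dense subset of $P$, and hence all of $P$. Now apply Proposition 10. □

**REMARKS:**

(a) For fixed $m$, the bound on the number of generated simplices in [Na96], Theorem 17, has growth rate $2^m$ in $n$. Theorem 12 has rate at most $\min\{m+1,\sqrt{4\pi m}\}$. In [Na96], $m$ counts all inequalities describing $P$, while here it suffices to count those not already satisfied on $S$.

(b) Theorem 12 counts branchings and nodes, not arithmetic operations. The data in Proposition 9 solve one of finitely many systems of polynomial equations and inequalities. For algebraic input they can therefore be computed by quantifier elimination, and a triangulation as in Proposition 6 can be found by enumeration. We make no claim of practical efficiency. Indeed, by (2), vertex enumeration is polynomial for fixed $m$; our results concern the size of the partitions which simplicial methods must build.

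## Appendix

## A. Proofs

### A.1. Proof of Lemma 5

We count facets by integrating over their supporting hyperplanes, as is customary for random polytopes since [ReSu63]. The heights have the Gumbel distribution, whose connection with exponential weights is well known from the logit model [Mc74].

Lift each $v\in\mathcal V$ to a height $\eta_v$, independently, with distribution function $H(t)=\exp(-e^{-t})$ and density $e^{-t}H(t)$. Almost surely, the upper faces of the lifted convex hull are simplices. They project to a triangulation of $\operatorname{conv}\mathcal V$.

Let $\Omega=\{v_0,\dots,v_d\}\subseteq\mathcal V$ be affinely independent, and let $\delta(v_0,\dots,v_d)$ be the determinant with columns $(1,v_j)$. Write
$$\eta_v=\tau-\theta^Tv\qquad(v\in\Omega).$$
This is a linear change of variables to $(\tau,\theta)$ with Jacobian $|\delta|$. The set $\Omega$ spans a cell exactly when $\eta_v<\tau-\theta^Tv$ for all $v\notin\Omega$. With $Z(\theta):=\sum_{v\in\mathcal V}e^{\theta^Tv}$, the probability of this event is
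$$|\delta|\int_{\mathbb R^d}\int_{\mathbb R}\exp\!\big(-e^{-\tau}Z(\theta)\big)\prod_{v\in\Omega}e^{\theta^Tv-\tau}\,d\tau\,d\theta
=d!\,|\delta|\int_{\mathbb R^d}\prod_{v\in\Omega}\frac{e^{\theta^Tv}}{Z(\theta)}\,d\theta.$$
Let $X_0,\dots,X_d$ be independent samples from the distribution with parameter $\theta$. Summing over $\Omega$, we find that the expected number of simplices is
$$\frac1{d+1}\int_{\mathbb R^d}\mathbb E_\theta|\delta(X_0,\dots,X_d)|\,d\theta.$$
Expanding the determinants and using independence gives the classical identity
$$\mathbb E_\theta\,\delta(X_0,\dots,X_d)^2=(d+1)!\,\det\mathbb E_\theta\!\left[\binom{1}{X_0}\binom{1}{X_0}^{T}\right]=(d+1)!\det\Sigma(\theta).$$
By the Cauchy–Schwarz inequality, the expected number of simplices is at most $\sqrt{d!/(d+1)}\int\sqrt{\det\Sigma(\theta)}\,d\theta$. Some choice of heights does at least as well as the expectation. □

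### A.2. Proof of Inequality (5)

Write $d=d_\nu$. If $d=0$, then $I_\nu=1$. Otherwise, the map from $\theta$ to the $d$ probabilities $p_i$, $i\in G_\nu\setminus\omega_0$, is a diffeomorphism onto the open standard simplex. Its Jacobian is
$$\det(\operatorname{diag}p-pp^T)=\prod_{i\in G_\nu}p_i.$$
Hence $I_\nu$ is a Dirichlet integral:
$$I_\nu=\int\prod_{i\in G_\nu}p_i^{-1/2}\,dp=\frac{\pi^z}{\Gamma(z)},\qquad z:=\frac{d+1}2.$$
Legendre's duplication formula and the logarithmic convexity of $\Gamma$ give
$$2^{-d}\sqrt\pi\,d!=\Gamma(z)\Gamma(z+\tfrac12)\le\sqrt z\,\Gamma(z)^2.$$
Thus $I_\nu^2\le(2\pi)^d\sqrt{\pi z}/d!$. Since $z\le g/2$ and $g\ge2$, we have $\sqrt{\pi z}\le g$. □
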